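# The Statistical Limits of Minimax Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax optimal transport (OT) looks for one plan that is cheap for every cost in a convex set. It was proposed as a remedy for two weaknesses of OT: its dependence on the cost and its exponential sample complexity. We determine how far any choice of costs can remedy the second. Consider any set of costs that are $s$-th powers of pseudo-metrics on the unit ball of $\mathbb R^d$, with no continuity or invariance assumption. Suppose that the resulting distance separates distributions carried by small antipodal balls. We prove that estimating it to accuracy $\varepsilon$ takes $\exp(\Omega(\min\{d,\varepsilon^{-2}\}))$ samples when $s>1$, with a logarithmic loss in the exponent when $s=1$. The subspace robust Wasserstein distance attains the dimension-free order $\exp(O(\varepsilon^{-2}))$, so no such set of costs improves on it. We also determine, up to a logarithm, the worst-case rate of empirical convergence for an arbitrary convex set of bounded nonnegative costs that vanish on the diagonal. It is the rate of the hardest single cost in the set.

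## 1. Introduction

Comparing probability distributions from samples is a basic task in machine learning. OT is a popular tool for it because it returns a plan as well as a number, and the plan says which parts of one distribution correspond to which parts of the other. Its use is limited by the need to choose a ground cost, and by a sample complexity that grows exponentially with the dimension.

Dhouib et al. (2020) proposed to address both limitations by optimizing the plan against the worst cost in an arbitrary convex set $\mathcal C$, and they gave a general solver for this problem. The set $\mathcal C$ can be made of projections, Mahalanobis distances, learned features or expert advice. This freedom raises two statistical questions. Does some choice of $\mathcal C$ give a meaningful distance with polynomial sample complexity? And what is the sample complexity for a given $\mathcal C$?

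Our contributions are as follows. First, we answer the first question in the negative. Every minimax distance built from metric costs that separates antipodal clusters has estimation error at least of order $(\log n)^{-1/2}$, until the sample size $n$ is exponential in $d$. The bound is sharp for every order $s>1$, and we lose a factor $\sqrt{\log\log n}$ at $s=1$. Second, we show that empirical convergence for a convex set of costs is governed by the largest packing number of one of its members. Robustness to the cost is therefore almost free, however large the set is. Finally, we deduce the rate, up to absolute constants, for the whole Mahalanobis family of Dhouib et al. in dimension $d\ge5$.

Section 2 gives the background. Section 3 states and proves the two main theorems, and Section 4 applies them to particular sets of costs.

## 2. Preliminary Knowledge

**Optimal transport** For a cost $c\ge0$ on $\mathcal X\times\mathcal X$, let $W_c(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma$, where $\Pi(\mu,\nu)$ is the set of couplings. When $c$ is a power of a fixed metric, covering and packing numbers govern the convergence of empirical measures (Dudley, 1969; Singh & Póczos, 2018; Weed & Bach, 2019).

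**Minimax OT** The robust Kantorovich problem of Dhouib et al. (2020) is
$$W_{\mathcal C}(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\ \sup_{c\in\mathcal C}\int c\,d\gamma .$$
Replacing $\mathcal C$ by its convex hull does not change this value. For convex $\mathcal C$ and finitely supported measures, it equals $\sup_{c\in\mathcal C}W_c$ by the minimax theorem (Sion, 1958). Their main example is
$$\mathcal M_p=\{(x,y)\mapsto(x-y)^T\mathbf M(x-y):\ \mathbf M\succeq0,\ \|\mathbf M\|_p\le1\},\tag{1}$$
where $\|\cdot\|_p$ is the Schatten norm. The case $p=\infty$ gives the squared 2-Wasserstein distance. The case $p=1$ gives the square of the subspace robust Wasserstein (SRW) distance $\mathcal S_1$ of Paty & Cuturi (2019). Vasan (2025) obtained dimension-free logarithmic rates for SRW, and Hundrieser et al. (2023) proved limit laws that hold uniformly over compactly parametrized costs. These results concern given families of costs and leave open whether another family does much better.

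**Other related work** Max-sliced and projection robust distances have polynomial rates (Lin et al., 2021; Niles-Weed & Rigollet, 2022; Boedihardjo, 2024), but they use a different plan for each projection.

The closest relative of our lower bound is a theorem of Bourneuf et al. (2026). Answering a question of Alon et al. (2021), they showed that Boolean classes extending large-margin halfspaces have unbounded VC dimension. We need a real-valued statement with a sharp dependence on the scale. Our construction combines posterior matching (Shayevitz & Feder, 2011) with the use of Gaussian observations to shrink a posterior (Eldan, 2020; El Alaoui & Montanari, 2022).

Our upper bound is a one-sided analogue of the entropy integral of Rudelson & Vershynin (2006). It uses boosting (Freund & Schapire, 1997), which Alon et al. (2021) applied to partial concepts, chaining with mutual information (Asadi et al., 2018), and a truncation in the spirit of Ossiander (1987). Controlling all costs through their mixtures recalls the low-crossing matchings of Chazelle & Welzl (1989).

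**Tools** We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, with natural logarithms. The letter $K$ denotes absolute constants. We use five standard facts.

**(F1)** Let $U$ be a finitely valued random vector, $Z$ an independent standard Gaussian vector, and $U'$ a conditionally independent copy of $U$ given $U+Z$. Then $\mathbb E\|U-U'\|^2\le4I(U;U+Z)$. This follows from the I-MMSE formula and the monotonicity of the mean square error (Guo et al., 2005).

**(F2)** For $0<q\le2$, any average of kernels $|f(x)-f(y)|^q$ on a finite set $\Omega$ equals $\|F(x)-F(y)\|^2$ for some $F:\Omega\to\mathbb R^{|\Omega|}$ (Schoenberg, 1938).

**(F3)** For independent uniform signs $\theta_j$ and $q'\ge2$, Khintchine's inequality gives $\|\sum_ja_j\theta_j\|_{L^{q'}}\le\sqrt{q'-1}\,\|a\|$.

**(F4)** Let $\mathcal H$ be a family of labelings $\tau\in\{\pm1\}^S$ of subsets $S\subseteq[m]$, closed under restriction. Suppose that no set of more than $V$ points has all its labelings in $\mathcal H$. Then there is a rule, depending only on $\mathcal H$, that maps labeled samples to vectors $b\in\{\pm1\}^m$ and has the following property. For every labeling $\tau$ of $S$ in $\mathcal H$ and every law $Q$ on $S$, running it on $\ell$ independent draws from $Q$ labeled by $\tau$ gives $\mathbb E\,Q\{i:b_i\ne\tau_i\}\le V/(\ell+1)$ (Haussler et al., 1994; Alon et al., 2021).

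**(F5)** If $\sigma$ is uniform on $\{\pm1\}^m$ and $v\in\mathbb R^m$ is a function of a finitely valued variable $\mathcal T$, then $\mathbb E[\langle\sigma,v\rangle-\|v\|^2/2]\le I(\sigma;\mathcal T)$. This is the Donsker–Varadhan inequality combined with $\cosh t\le e^{t^2/2}$.

## 3. Sample Complexity with a Convex Set of Costs

We first prove a lower bound that is uniform over the choice of $\mathcal C$. We then determine the rate for a given $\mathcal C$. The two proofs are independent.

### 3.1. Problem formulation

Throughout, $\mathcal C$ is a convex set of Borel costs $c\ge0$ on a Polish space $\mathcal X$, with
$$c(x,x)=0,\qquad 0<B:=\sup_{c\in\mathcal C}\sup_{x,y}c(x,y)<\infty .$$
Let $\mathbb B^d$ be the Euclidean unit ball of $\mathbb R^d$.

**Definition 1.** *The set $\mathcal C$ is* metric of order $s\ge1$ *if $c^{1/s}$ is a pseudo-metric for each $c\in\mathcal C$. We then put $D_{\mathcal C}=W_{\mathcal C}^{1/s}$. For $\mathcal X=\mathbb B^d$, $0<r<1$ and $\kappa>0$, we call $\mathcal C$* $(r,\kappa)$-separating *if $D_{\mathcal C}(\mu,\nu)\ge\kappa$ whenever, for some unit vector $\theta$, the measures $\mu$ and $\nu$ are supported within Euclidean distance $r$ of $\theta$ and of $-\theta$ respectively.*

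By Minkowski's inequality, taking convex hulls preserves the property of being metric of order $s$. With the gluing lemma, the same inequality shows that $D_{\mathcal C}$ is a pseudo-metric. Separation is a mild requirement: it asks only that the distance notices when two clusters lie at opposite ends of the ball.

We consider the minimax risks of estimating the distance and of estimating a distribution:
$$\mathcal E_n(\mathcal C)=\inf_{\hat D}\sup_{\mu,\nu}\mathbb E\,|\hat D-D_{\mathcal C}(\mu,\nu)|,\qquad \mathcal E'_n(\mathcal C)=\inf_{\hat\nu}\sup_{\nu}\mathbb E\,D_{\mathcal C}(\hat\nu,\nu).$$
The estimators receive $n$ independent observations from each unknown measure.

### 3.2. A lower bound for every choice of $\mathcal C$

**Theorem 1.** *Let $s>1$ and $0<r<1$. There is $a>0$, depending only on $r$ and $s$, such that for every $d$, every $(r,\kappa)$-separating metric set $\mathcal C$ of order $s$ on $\mathbb B^d$, and every $2\le n\le e^{ad}$,*
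$$\min\{\mathcal E_n(\mathcal C),\mathcal E'_n(\mathcal C)\}\ \ge\ \frac{a\kappa}{\sqrt{\log n}} .$$
*For $s=1$ the same holds with denominator $\sqrt{\log n\cdot\log\log(8n)}$.*

For $s>1$, reaching accuracy $\varepsilon$ with $n\ge2$ observations thus requires $\log n\ge\min\{ad,\,a^2\kappa^2/\varepsilon^2\}$.

The proof rests on a coupling on the cube $\Omega=\{\pm1\}^k$, equipped with the Hamming distance $d_H$. Suppose that $\Omega$ has a small net for every mixture of a family of functions $f_\theta$. We construct nearly equal random points $\Theta$ and $X$ for which $\mathbb Ef_\Theta(X)$ is almost what it would be if they were independent.

**Proposition 1.** *Let $1<q\le2$, $0<\eta\le1$ and $\varepsilon>0$. Let $f_\theta:\Omega\to[0,1]$ be given for each $\theta\in\Omega$. Suppose that for every law $Q$ on $\Omega$ there is a map $\pi_Q:\Omega\to\Omega$ with at most $e^{\eta^2k}$ values such that*
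$$\mathbb E_{\theta\sim Q}\,|f_\theta(x)-f_\theta(\pi_Q(x))|^q\le\varepsilon^q\quad\text{for all }x\in\Omega.\tag{2}$$
*Put $\bar f=4^{-k}\sum_{\theta,x}f_\theta(x)$. Then there is a random pair $(\Theta,X)$ in $\Omega^2$ with*
$$\mathbb E\,d_H(\Theta,X)\le2\sqrt\eta\,k,\qquad |\mathbb Ef_\Theta(X)-\bar f|\le\frac{24\,\varepsilon}{\eta}\sqrt{\frac k{q-1}} .$$

*Proof.* **Construction.** Set $\lambda=\eta^2k/\varepsilon^q$. For $1\le t\le k$, put
$$m_t=k-t+1,\qquad \Lambda=\sum_{t=1}^km_t^{-1/2}\le2\sqrt k,\qquad w_t=m_t^{-1/2}/\Lambda .$$
Take independently a uniform point $X\in\Omega$, a uniform ordering $(j_1,\dots,j_k)$ of the coordinates, and standard Gaussian vectors $Z_1,\dots,Z_k$ in $\mathbb R^{|\Omega|}$. We generate $\Theta$ one coordinate at a time.

At step $t$, the prefix $P_{t-1}=(j_u,\Theta_{j_u})_{u<t}$ has been generated and $m_t$ coordinates are free. Let $Q_t$ be the uniform law on the points that agree with this prefix. By (F2), there is a map $F_t$, determined by the prefix, with
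$$\|F_t(x)-F_t(y)\|^2=\mathbb E_{\theta\sim Q_t}|f_\theta(x)-f_\theta(y)|^q .$$
Make the observation
$$O_t=\sqrt{\lambda w_t}\,F_t(X)+Z_t,$$
and let $\mathcal G_t=(P_{t-1},O_1,\dots,O_t)$. For each free coordinate $j$, define
$$b_{t,j}=\mathbb E[X_j\mid\mathcal G_t],\qquad \psi_{t,j}=\frac{X_j-b_{t,j}}{1+|b_{t,j}|}\in[-1,1].$$
Using fresh randomness, draw the sign $\Theta_{j_t}$ with mean $\psi_{t,j_t}$.

Since $\mathbb E[\psi_{t,j}\mid\mathcal G_t]=0$, the pair $(j_t,\Theta_{j_t})$ is uniform on its $2m_t$ possible values given $\mathcal G_t$. By the tower property, all completions of $P_{t-1}$ to $P_k$ are equally likely given $\mathcal G_t$. Hence
$$P_k\text{ and }(O_1,\dots,O_t)\text{ are conditionally independent given }P_{t-1}.\tag{3}$$
Moreover $\mathbb E[X_j\psi_{t,j}\mid\mathcal G_t]=1-|b_{t,j}|$, so
$$\mathbb P(\Theta_{j_t}\ne X_{j_t}\mid\mathcal G_t,j_t)=|b_{t,j_t}|/2.\tag{4}$$

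**Step 1: the observations carry little information.** Let
$$\iota_t=I(X;O_t\mid P_{t-1},O_{<t})=h(O_t\mid P_{t-1},O_{<t})-h(Z_t),\qquad \iota=\sum_t\iota_t .$$
By (3), we may replace $P_{t-1}$ by $P_k$ in this conditional entropy. Writing $O=(O_t)_t$ and $Z=(Z_t)_t$, the chain rule gives
$$\iota=h(O\mid P_k)-h(Z).$$

This identity lets one net serve all the steps. The mixture $\bar Q=\sum_tw_tQ_t$ is determined by $P_k$. Put $Y=\pi_{\bar Q}(X)$ and
$$V=\big(\sqrt{\lambda w_t}\,(F_t(X)-F_t(Y))\big)_{t\le k}.$$
Then $H(Y\mid P_k)\le\eta^2k$, and $\|V\|^2\le\lambda\varepsilon^q=\eta^2k$ by (2). The vector $O$ differs from $Z+V$ by a function of $(P_k,Y)$. Therefore
$$\iota\le\eta^2k+h(Z+V)-h(Z)\le\eta^2k+\mathbb E\langle Z,V\rangle+\tfrac12\mathbb E\|V\|^2 .$$
The second inequality bounds $h(Z+V)$ by the cross-entropy with the standard Gaussian law.

The vector $V$ may depend on $Z$. However, once $X$ and the ordering are fixed, $Z$ is still standard Gaussian and $V$ lies in a fixed set of at most $2^k$ vectors, one for each value of $\Theta$. The Gaussian maximal inequality gives $\mathbb E\langle Z,V\rangle\le\eta\sqrt k\cdot\sqrt{2k\log2}$. We conclude that
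$$\iota\le3\eta k.\tag{5}$$

**Step 2: $\Theta$ is close to $X$.** Reveal $O_t$, $j_t$, $X_{j_t}$ and $\Theta_{j_t}$ in this order, for $t=1,\dots,k$. This determines $X$, so the information gained about $X$ adds up to $k\log2$.

The variables $j_t$ and $\Theta_{j_t}$ contribute nothing, since each is conditionally independent of $X$ given what precedes it. Because conditioning reduces entropy, $O_t$ contributes at most $\iota_t$, and $X_{j_t}$ contributes at most
$$H(X_{j_t}\mid\mathcal G_t,j_t)\le\log2-\tfrac12\mathbb E\,b_{t,j_t}^2,$$
where we used Pinsker's inequality. It follows that $\sum_t\mathbb E\,b_{t,j_t}^2\le2\iota$. By (4), (5) and Cauchy–Schwarz,
$$\mathbb E\,d_H(\Theta,X)\le\tfrac12\sqrt{2k\iota}\le2\sqrt\eta\,k .$$

**Step 3: the mean of $f$ moves little.** Let $Q_{k+1}=\delta_\Theta$ and $u_t=\mathbb E\,\mathbb E_{\theta\sim Q_t}f_\theta(X)$. Then $u_1=\bar f$ and $u_{k+1}=\mathbb Ef_\Theta(X)$. The density of $Q_{t+1}$ with respect to $Q_t$ is $1+\theta_{j_t}\Theta_{j_t}$. Averaging over $(j_t,\Theta_{j_t})$ given $(X,\mathcal G_t)$ yields
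$$u_{t+1}-u_t=\mathbb E\,\mathbb E_{\theta\sim Q_t}[f_\theta(X)S_t(\theta)],\qquad S_t(\theta)=\frac1{m_t}\sum_{j\text{ free}}\theta_j\psi_{t,j}.$$

Let $X'_t$ be a conditionally independent copy of $X$ given $\mathcal G_t$. Since $\mathbb E[S_t(\theta)\mid\mathcal G_t]=0$ for each $\theta$, we may replace $f_\theta(X)$ by $f_\theta(X)-f_\theta(X'_t)$. Hölder's inequality and (F3) with $q'=q/(q-1)$ give
$$|u_{t+1}-u_t|\le\frac{v_t^{1/q}}{\sqrt{(q-1)m_t}},\qquad v_t=\mathbb E\|F_t(X)-F_t(X'_t)\|^2 .$$

Applying (F1) conditionally on $(P_{t-1},O_{<t})$, we get $\lambda w_tv_t\le4\iota_t$. Thus $\sum_tw_tv_t\le12\varepsilon^q/\eta$ by (5). By Jensen's inequality,
$$|u_{k+1}-u_1|\le\frac{\Lambda}{\sqrt{q-1}}\sum_tw_tv_t^{1/q}\le\frac{2\sqrt k}{\sqrt{q-1}}\cdot\frac{12\varepsilon}{\eta}.\qquad\square$$

*Proof of Theorem 1.* Put
$$M=4n^2,\qquad \eta=(r^2/32)^2,\qquad k=\lceil\eta^{-2}\log M\rceil .$$
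Since $\log M\le4\log n$, taking $a\le\eta^2/4$ ensures that $k\le d$. Identify $\Omega$ with a subset of the unit sphere through $x\mapsto(x/\sqrt k,0,\dots,0)$. Set
$$q=\begin{cases}\min\{s,2\},&s>1,\\ 1+1/\log k,&s=1,\end{cases}\qquad \varepsilon=\frac{\eta}{100}\sqrt{\frac{q-1}k},\qquad \Delta=\begin{cases}\kappa\varepsilon/2,&s>1,\\ \kappa\varepsilon^q/2,&s=1.\end{cases}$$

**Step 1: separating functions.** For $\theta\in\Omega$, let $A_\theta=\{x\in\Omega:d_H(x,\theta)\le r^2k/4\}$. This is the part of $\Omega$ within Euclidean distance $r$ of $\theta$. Every law $\gamma$ on $A_\theta\times(-A_\theta)$ is a plan between two measures as in Definition 1, so $\sup_c\int c\,d\gamma\ge\kappa^s$. By the minimax theorem, some $c_\theta=\rho_\theta^s\in\mathcal C$ satisfies $\rho_\theta\ge\kappa/2$ on all of $A_\theta\times(-A_\theta)$. Define
$$f_\theta(x)=\min\Big\{1,\ \frac2\kappa\min_{y\in-A_\theta}\rho_\theta(x,y)\Big\}.$$
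Then $f_\theta=1$ on $A_\theta$, $f_\theta=0$ on $-A_\theta$, and $|f_\theta(x)-f_\theta(y)|^s\le(2/\kappa)^sc_\theta(x,y)$.

**Step 2: a large packing.** We claim that for some $c\in\mathcal C$ there are $M$ points of $\Omega$ with pairwise costs at least $\Delta^s$. Suppose not. For any law $Q$ on $\Omega$, the cost $c_Q=\mathbb E_{\theta\sim Q}c_\theta$ belongs to $\mathcal C$. A maximal set with pairwise $c_Q$-costs at least $\Delta^s$ then gives a map $\pi_Q$, with fewer than $M\le e^{\eta^2k}$ values, such that
$$\mathbb E_{\theta\sim Q}|f_\theta(x)-f_\theta(\pi_Q(x))|^s\le(2\Delta/\kappa)^s\quad\text{for all }x.$$
This implies (2), by Jensen's inequality if $s>1$, and because $0\le f_\theta\le1$ if $s=1$.

The functions $x\mapsto f_\theta(-x)$ satisfy the same hypothesis and have the same mean $\bar f$. Apply Proposition 1 to both families, obtaining pairs $(\Theta,X)$ and $(\tilde\Theta,\tilde X)$. By Markov's inequality, each pair is within Hamming distance $r^2k/4$ with probability at least $3/4$. Hence $\mathbb Ef_\Theta(X)\ge3/4$ and $\mathbb Ef_{\tilde\Theta}(-\tilde X)\le1/4$. But both numbers are within $0.24$ of $\bar f$. This contradiction proves the claim.

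**Step 3: from packing to estimation.** Let $\mu$ be uniform on these $M$ points, and let $\nu_S$ be uniform on a uniformly random subset $S$ of $M/2$ of them. Every plan from $\mu$ to $\nu_S$ moves at least half of the mass, so $D_{\mathcal C}(\mu,\nu_S)\ge\Delta/2$.

Compare $n$ draws from $\mu$ with $n$ draws from the random measure $\nu_S$. In both cases a repetition has probability at most $n^2/M=1/4$. Given that there is none, the sample is uniform among tuples of distinct points. The two laws are thus within $1/4$ in total variation.

Since $|z|+(\Delta/2-z)_+\ge\Delta/2$ for every real $z$, any estimator of $D_{\mathcal C}(\mu,\nu)$ has risk at least $3\Delta/16$ at $\nu=\mu$ or at some $\nu_S$, even if it knows $\mu$. Applying this to $D_{\mathcal C}(\mu,\hat\nu)$ and using the triangle inequality gives the same bound for $\mathcal E'_n$.

Finally, $k\le5\eta^{-2}\log n$, which proves the theorem for $s>1$. For $s=1$ we have $\varepsilon=\eta/(100\sqrt{k\log k})\ge k^{-2}$. Hence $\varepsilon^q\ge e^{-2}\varepsilon$, and the stated bound follows. $\square$

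The hard distributions are supported on a cube of dimension $O(\log n)$, and a single cost in $\mathcal C$ witnesses their hardness. This cost is a mixture of the costs that separate antipodal clusters. A plan that is cheap for each of those costs is also cheap for their mixtures, which is why the minimax formulation cannot avoid it.

### 3.3. The rate for a given convex set

We now drop the triangle inequality and the symmetry of the costs. For measurability, we assume that $\mathcal C$ has a countable subset that is sequentially dense for pointwise convergence. Let $\mu_n$ and $\mu'_n$ be the empirical measures of two independent samples of size $n$ from $\mu$, and put
$$R_n(\mathcal C)=\sup_\mu\mathbb E\,W_{\mathcal C}(\mu_n,\mu'_n),\qquad \underline R_n(\mathcal C)=\sup_{c\in\mathcal C}\,\sup_\mu\mathbb E\,W_c(\mu_n,\mu'_n).$$
The adversary chooses the cost after seeing the samples in the first quantity, and before seeing them in the second. Averaging plans over the second sample shows that $\mathbb E\,W_{\mathcal C}(\mu_n,\mu)\le R_n(\mathcal C)$ as well.

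**Definition 2.** *For $\delta>0$, the* packing number $N(\delta)$ *is the supremum of the integers $k$ for which there are $c\in\mathcal C$, points $x_1,\dots,x_k$ and reals $a_1,\dots,a_k$ with*
$$c(x_i,x_j)\ge\delta+a_i-a_j\quad\text{for all }i\ne j .$$
*We put $\varphi_n(\delta)=\min\{1,\sqrt{(N(\delta)-1)/n}\}$.*

For symmetric costs the condition amounts to $c(x_i,x_j)\ge\delta$. In general, $N(\delta)\ge2$ for $\delta<B/2$ and $N(\delta)=1$ for $\delta>B$.

**Theorem 2.** *For every such convex set $\mathcal C$ and every $n\ge1$,*
$$\frac15\sup_{\delta>0}\delta\,\varphi_n(\delta)\ \le\ \underline R_n(\mathcal C)\ \le\ R_n(\mathcal C)\ \le\ K\int_0^B\varphi_n(\delta)\,d\delta .$$

*Proof.* The middle inequality is immediate.

**Lower bound.** Suppose that $k=\min\{N(\delta),n+1\}\ge2$, and let $\mu$ be uniform on $k$ points as in Definition 2. Any plan between $\mu_n$ and $\mu_n'$ costs at least
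$$\delta\,\mathrm{TV}(\mu_n,\mu_n')+\sum_ia_i(\mu_n-\mu'_n)(\{x_i\}),$$
and the last sum has mean zero. The variable $S=n(\mu_n-\mu'_n)(\{x_1\})$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance $v$ is at least $n/k\ge1/2$, and $\mathbb ES^4\le v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt{v/5}$. Therefore
$$\mathbb E\,\mathrm{TV}(\mu_n,\mu'_n)=\frac k{2n}\mathbb E|S|\ge\frac15\sqrt{k/n}\ge\frac15\varphi_n(\delta).$$

**Step 1 of the upper bound: duality.** For finite lists $(x_i)$ and $(y_j)$, let $\Phi$ be the supremum of $\sum_iu_i-\sum_jv_j$ over all $u_i,v_j\in[0,B]$ for which some $c\in\mathcal C$ satisfies $u_i-v_j\le c(x_i,y_j)$ for all $i,j$.

For two lists of length $n$, $\Phi$ equals $n$ times the value of $W_{\mathcal C}$ between their empirical measures. Indeed, optimal potentials for a fixed $c$ satisfy $u_i\ge v_j$ along an optimal matching, and $\max u-\min v\le B$. They can therefore be translated into $[0,B]$. Inserting or deleting a point changes $\Phi$ by at most $B$, because the values $u_i=0$ and $v_j=B$ are always feasible.

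Draw $m=2n$ points $z_i$ from $\mu$ and split them into two lists by independent uniform signs $\sigma_i$. Making both lists of length $n$ takes $|\sum_i\sigma_i|$ insertions and deletions. This changes $\mathbb E\Phi$ by at most $B\sqrt m\le Km\int\varphi_n$.

It thus suffices to prove the following for fixed points $z_1,\dots,z_m$. Let $f=f(\sigma)\in[0,B]^m$ and $c_\sigma\in\mathcal C$ satisfy $f_i-f_l\le c_\sigma(z_i,z_l)$ whenever $\sigma_i=1$ and $\sigma_l=-1$. Then
$$\mathbb E\langle\sigma,f\rangle\le Km\int_0^B\varphi_n(\delta)\,d\delta.\tag{6}$$

**Step 2: the use of convexity.** For $g\in\mathbb R^m$ and $\delta>0$, let $\mathcal H_{g,\delta}$ consist of the labelings $\tau$ of subsets of $[m]$ for which some $c\in\mathcal C$ satisfies
$$c(z_i,z_l)\ge g_i-g_l+\delta\quad\text{whenever }\tau_i=1,\ \tau_l=-1 .$$
Suppose that all the labelings of some set belong to $\mathcal H_{g,\delta}$, and average the corresponding costs. Since costs are nonnegative, the average $\bar c\in\mathcal C$ satisfies $\bar c(z_i,z_l)\ge(g_i-g_l+\delta)/4$ for all $i\ne l$ in that set. Hence (F4) applies with $V=\min\{m,N(\delta/4)\}$.

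The family $\mathcal H_{g,\delta}$ contains the restriction of $\sigma$ to
$$S=\{i:\sigma_i(f_i-g_i)\ge\delta/2\}.$$

**Step 3: predicting these signs with little information.** We build a random transcript by appending symbols. If the conditional law of a symbol, given $\sigma$ and the past, is at most $A$ times a fixed law, then appending it increases the mutual information with $\sigma$ by at most $\log A$.

Let $g$ be a function of the current transcript and let $T\ge1$ be an integer. We claim that, at an information cost of at most $KVT^2$, we can extend the transcript so that it determines $b\in\{\pm1\}^m$ with
$$\mathbb E\,|\{i\in S:b_i\ne\sigma_i\}|\le4^{-T}m.\tag{7}$$

First record whether $|S|\le4^{-T}m$. If so, a constant vector $b$ works. Otherwise, give weight 1 to each $i\in S$ and run $T$ rounds. In each round, append $64V$ independent pairs $(i,\sigma_i)$ drawn in proportion to the weights. Apply the rule of (F4) to them, and multiply the weights of its errors on $S$ by 64. Let $b$ be the majority vote of the $T$ predictions.

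In each round the expected total weight at most doubles. An error of $b$ on $S$ has final weight at least $8^T$, which proves (7). Each drawn pair takes any given value with probability at most $64^T/|S|\le256^T/m$, so it costs at most $\log(2\cdot256^T)$. The claim follows.

**Step 4: one-sided approximations of $f$.** Put $\delta_j=B(3/4)^j$ and $V_j=\min\{m,N(\delta_j/4)\}$. Let $g^0=0$. We construct $g^1,g^2,\dots$ in turn, on one growing transcript. To construct $g^J$, start afresh from $g=0$. For $j=0,\dots,J-1$, apply Step 3 with $\delta=\delta_j$ and $T=J-j$, and add $\delta_jb/4$ to $g$.

Consider the residual $\sigma_i(f_i-g_i)$ during this run. Initially it is at most $\delta_0$. If it is at most $\delta_j$ before stage $j$, and $i$ is not among the errors counted in (7), then it is at most $\delta_{j+1}$ afterwards. If $i$ is first an error at stage $j$, its final residual is at most $\delta_j+\sum_{l\ge j}\delta_l/4=2\delta_j$. Writing $e^J_i=(\sigma_i(f_i-g_i^J))_+$, we obtain
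$$\mathbb E\|e^J\|^2\le m\delta_J^2+\sum_{j<J}4^{j-J}m\cdot4\delta_j^2\le5m\delta_J^2.\tag{8}$$
The transcript after run $J$ determines $g^0,\dots,g^J$. Its mutual information with $\sigma$ is at most
$$L_J=K\sum_{j<J}V_j(J-j)^3 .$$

**Step 5: chaining.** The bound (8) is one-sided, so consecutive approximations need not be close. We compensate for this with a negative quadratic term. Let $t_J=\delta_{J-1}\sqrt{m/L_J}$.

Fix a coordinate and omit its index. Let $\zeta_J$ be $g^J-g^{J-1}$ clipped to $[-t_J,t_J]$, and define
$$\beta_J=|\zeta_J|/t_J,\qquad p_0=1,\qquad p_J=p_{J-1}(1-\beta_J),\qquad \xi^J=p_{J-1}(1-\beta_J/2)\,\zeta_J .$$
Put $y_J=\sigma(f-g^J)$ and $E_J=\max\{e^{J-1},e^J\}$. Since $y_{J-1}=y_J+\sigma(g^J-g^{J-1})$, we have
$$y_{J-1}\le E_J+\min\{0,\sigma\zeta_J\}=E_J+\tfrac12(\sigma\zeta_J-\beta_Jt_J).$$
We also have $(1-\beta_J)(g^J-g^{J-1})=(1-\beta_J)\zeta_J$. It follows that
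$$\begin{aligned}p_{J-1}y_{J-1}-p_Jy_J&=p_{J-1}\big[(1-\beta_J)\sigma\zeta_J+\beta_Jy_{J-1}\big]\\&\le\sigma\xi^J+p_{J-1}\big(\beta_JE_J-\beta_J^2t_J/2\big)\\&\le\sigma\xi^J-\frac{(\xi^J)^2}{4t_J}+\frac{E_J^2}{t_J}.\end{aligned}$$
The last line uses $\beta_JE_J\le\beta_J^2t_J/4+E_J^2/t_J$ and $(\xi^J)^2\le p_{J-1}\beta_J^2t_J^2$.

Sum over $J\le J_0$ and over the coordinates, noting that $y_0=\sigma f$ and $p_{J_0}y_{J_0}\le e^{J_0}$. The vector $\xi^J$ is a function of the transcript after run $J$. Applying (F5) to $\xi^J/(2t_J)$ gives
$$\mathbb E\Big[\langle\sigma,\xi^J\rangle-\frac{\|\xi^J\|^2}{4t_J}\Big]\le2t_JL_J .$$
Using (8) and letting $J_0\to\infty$, we get
$$\mathbb E\langle\sigma,f\rangle\le\sum_{J\ge1}\Big(2t_JL_J+\frac{10m\delta_{J-1}^2}{t_J}\Big)=12\sum_{J\ge1}\delta_{J-1}\sqrt{mL_J}\le K\sum_{j\ge0}\delta_j\sqrt{mV_j}.$$
The last step uses the subadditivity of the square root and $\sum_{J>j}\delta_{J-1}(J-j)^{3/2}\le K\delta_j$.

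Since $N(\delta_j/4)\ge2$, we have $V_j\le m\,\varphi_n(\delta_j/4)^2$. Since $\varphi_n$ is nonincreasing, $\sum_j\delta_j\varphi_n(\delta_j/4)\le16\int_0^B\varphi_n$. This proves (6). $\square$

The cardinality, dimension and entropy of $\mathcal C$ do not appear in Theorem 2. We can therefore compare the robust problem directly with its ordinary counterparts.

**Corollary 1** (Price of robustness)**.** *We always have $R_n(\mathcal C)\le K\log(en)\,\underline R_n(\mathcal C)$. If $0<\alpha<1/2$ and $\underline R_m(\mathcal C)\le A(n/m)^\alpha$ for all $m\le n$, then $R_n(\mathcal C)\le KA/(1-2\alpha)$.*

*Proof.* Let $P=\sup_\delta\delta\varphi_n(\delta)$, so that $B/(2\sqrt n)\le P\le B$. Then $\int_0^B\varphi_n\le P(1+\log(B/P))$, which gives the first claim.

For the second, suppose that $N(\delta)\ge2$ and put $m=\min\{n,N(\delta)-1\}$. Then $\varphi_m(\delta)=1$, so
$$\delta\le5\underline R_m(\mathcal C)\le5A\,\varphi_n(\delta)^{-2\alpha}.$$
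Hence $\varphi_n(\delta)\le\min\{1,(5A/\delta)^{1/(2\alpha)}\}$, whose integral is at most $5A/(1-2\alpha)$. $\square$

## 4. Particular Choices of $\mathcal C$

We first show that Theorem 1 is attained. We then treat the Mahalanobis family and check which assumptions are needed.

### 4.1. Sets of costs with the best possible rate

Let $\mathcal C_s$ be the convex hull of the costs $|\langle u,x-y\rangle|^s$ on $\mathbb B^d$, where $\|u\|=1$. It is metric of order $s$ and $(r,2-2r)$-separating. For $s=2$ its distance is the SRW distance $\mathcal S_1$.

**Corollary 2.** *For all $d$ and all $n\ge2$, both $\mathcal E_n(\mathcal C_s)$ and $\mathcal E'_n(\mathcal C_s)$ are at most $K_s/\sqrt{\log n}$, where $K_s$ depends only on $s$.*

*Proof.* Each $c\in\mathcal C_s$ has the form $\|x-y\|_c^s$ for a seminorm that satisfies $\mathbb E\|G\|_c\le\sqrt s$ when $G$ is standard Gaussian. The dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986) covers $\mathbb B^d$ by at most $\exp(K(\mathbb E\|G\|_c)^2/t^2)$ balls of radius $t$ for this seminorm. Thus $\log N(\delta)\le Ks\,\delta^{-2/s}$, and $N(\delta)\le\sqrt n$ for $\delta\ge\delta_*:=(2Ks/\log n)^{s/2}$.

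Theorem 2 gives $R_n(\mathcal C_s)\le K(\delta_*+2^sn^{-1/4})$. The empirical measure and the plug-in distance then have the stated risk, by Jensen's inequality and the triangle inequality. $\square$

For $s>1$ and $n\le e^{ad}$, the best risk achievable by any separating metric set of order $s$ is therefore of order exactly $(\log n)^{-1/2}$.

### 4.2. Infinite family of Mahalanobis distances

**Corollary 3.** *Consider the family (1) on $\mathbb B^d$. For $1\le p\le\infty$, $d\ge5$ and $n\ge2$, up to absolute constants,*
$$R_n(\mathcal M_p)\asymp n^{-2/d}\,\min\{d,\log n\}^{-1/p}.$$

*Proof.* Let $\omega(n)=\max_{1\le j\le d}j^{-1/p}n^{-2/j}$. The maximand increases for $j\le\log n$ and is of order $j^{-1/p}$ afterwards. Hence $\omega(n)$ has the order stated.

For the lower bound, take $\mathbf M$ equal to $j^{-1/p}$ times an orthogonal projection of rank $j$. By a volume comparison, $\mathbb B^j$ contains $n+1$ points at mutual distance at least $(n+1)^{-1/j}$. Theorem 2 gives $R_n(\mathcal M_p)\ge\omega(n)/20$.

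For the upper bound, we use that an ellipsoid with semi-axes $a_1\ge\dots\ge a_d$ is covered by $m$ balls of radius $6\max_jm^{-1/j}(a_1\cdots a_j)^{1/j}$ (Gordon et al., 1987). For the ellipsoid $\mathbf M^{1/2}\mathbb B^d$, the AM–GM inequality gives $(a_1\cdots a_j)^{2/j}\le j^{-1/p}$. So $N(\delta)>m$ implies $\delta\le144\,\omega(m)$.

In the definition of $\omega$, each term with $j<5$ is at most five times the term with $j=5$. Hence $\omega(m)\le5(n/m)^{2/5}\omega(n)$ for $m\le n$. The integration in the proof of Corollary 1, with $\alpha=2/5$, gives $R_n(\mathcal M_p)\le K\omega(n)$. $\square$

The interpolation between SRW and ordinary OT described by Dhouib et al. thus has a statistical counterpart. Every finite $p$ gives a dimension-free rate $(\log n)^{-1/p}$, and this rate degenerates as $p\to\infty$.

### 4.3. Role of the assumptions

Three examples, each with a single cost, delimit Theorem 1.

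*The triangle inequality is needed.* The cost $\mathbf 1\{\|x-y\|\ge3/2\}$ separates antipodal balls of radius $1/4$. Since $\sum_{i,j}\|x_i-x_j\|^2\le2k^2$ for any $k$ points of $\mathbb B^d$, its packing number is at most 9. Theorem 2 gives $R_n\le K/\sqrt n$ in every dimension.

*Separating Dirac masses is not enough.* Split $\mathbb B^d$ into two parts by the sign of the first nonzero coordinate, placing the origin in either. Charge 1 for moving between the parts. This metric cost separates $\delta_\theta$ from $\delta_{-\theta}$ for every unit vector $\theta$, and its packing number is at most 2.

*The range of $n$ has the right order.* Partition $\mathbb B^d$ into $e^{O_r(d)}$ cells of diameter less than $2-2r$, and charge 1 for changing cell. This cost is $(r,1)$-separating, and $R_n\le e^{O_r(d)}/\sqrt n$.

## 5. Conclusion

We studied what the freedom to choose a convex set of costs can achieve statistically. Robustness to the cost comes at almost no price, since the minimax problem converges essentially as fast as its hardest member. It cannot bring polynomial sample complexity: among separating metric sets of order $s>1$, the best dimension-free rate is $(\log n)^{-1/2}$, and SRW already attains it. These are worst-case statements, so faster rates remain possible under assumptions on the data. Two questions are left open. We do not know whether the factor $\sqrt{\log\log n}$ at $s=1$ can be removed from Theorem 1, or whether the logarithm can be removed from Corollary 1.
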